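\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\id}{\mathrm{id}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{\bf Contraction and Parsimony for Augmented Deep Gaussian Processes via a Linear Posterior Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Gaussian processes (DGPs) can be regularized by penalizing the distance of each hidden layer from the identity. Zhu and Luo proved that the resulting fractional posterior keeps its function-level contraction rate and localizes the redundant layers. We give one short proof of both statements. The scalar inequality $q\le qw+1/w$ bounds posterior mass by a sum of two prior integrals, whose expectations are Gaussian moment calculations. This yields an exponential tail bound for the sum of the R\'enyi loss and the penalty. The argument needs no general contraction theorem, Kullback--Leibler neighborhood or lower bound on a normalizing constant, and its only outside input is the Cameron--Martin formula. As a separate application, we use the Gaussian correlation inequality to show that contraction survives arbitrarily strong penalties on the redundant layers.
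\end{abstract}

\noindent{\it Keywords: augmentation, deep Gaussian processes, fractional posterior, posterior contraction}

\section{Introduction}
A deep Gaussian process places independent priors on the layers $\theta=(f_1,\ldots,f_J)$ of a composition \citep{damianou2013}. The data see only the composed map, so they cannot tell one decomposition from another. \citet{zhu2026} express a preference among decompositions by multiplying the prior by $e^{-A_n(\theta)}$, where $A_n$ is a weighted sum of the distances of the hidden layers from the identity. Their main result has two parts. For suitable weights, the fractional posterior contracts around the regression function (their Theorem~5.1), and the redundant layers concentrate near the identity (their Theorem~5.2).

We derive both parts from one observation. If $Q$ is the probability measure proportional to $w\,d\Pi$, with $w>0$, then for any two measurable sets $E$ and $B$,
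\begin{equation}\label{eq:linear}
 \Pi(B)\,Q(E)\le\int_E w\,d\Pi+\int_B w^{-1}\,d\Pi .
\end{equation}
A posterior probability is a ratio of random integrals. The right side of \eqref{eq:linear} contains no such ratio, so its expectation can be computed one $\theta$ at a time. This gives the following.
\begin{itemize}[leftmargin=*]
\item \textbf{One proof for both guarantees.} Theorem~\ref{thm:main} bounds the posterior tail of loss plus penalty. Contraction and parsimony follow by dropping one summand or the other.
\item \textbf{No loss of strength.} The rates and radii are the original ones, under a subset of the original hypotheses. Convergence in probability is improved to an exponential bound in expectation.
\item \textbf{No upper limit on the early penalties.} Corollary~\ref{cor:strong} removes the upper end of the penalty window for contraction. It uses deeper Gaussian tools and plays no part in the main proof.
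\end{itemize}

\paragraph{Related Literature.}
The closest work is \citet{zhu2026}, whose proof is the only one we know. It passes through six lemmas (their A.2--A.4 and C.1--C.3). For contraction, it normalizes the tilted prior, verifies a Kullback--Leibler and variance condition, and invokes the general theorem of \citet{bhattacharya2019}. For parsimony, it takes from the proof of that theorem an event on which the posterior denominator is large, and then bounds a second normalizing constant for each redundant layer. We keep their choice of a good set of layer tuples, and reprove its properties in Step~1 of Appendix~\ref{app:main}. Inequality \eqref{eq:linear} and one moment formula replace the rest.

The two moments that we use are familiar. That a fractional power of the likelihood removes the need for tests goes back to \citet{walker2001} and \citet{zhang2006}. Negative moments of the likelihood ratio enter the prior mass conditions of \citet{shen2001} and \citet{zhanggao2020}. Inequality \eqref{eq:linear} compresses the usual separate treatment of numerator and denominator, and we claim no priority for so elementary a fact. The expected-risk bounds of \citet{zhang2006} and \citet{alquier2020} also have short proofs. Through Markov's inequality, however, they bound the posterior mass beyond $M$ times the target loss only by $O(1/M)$, while the theorems at hand require it to vanish for fixed $M$.

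\paragraph{Organization.}
Section~\ref{sec:setup} sets up the model and Section~\ref{sec:aug} the augmentation. Section~\ref{sec:theory} states the assumptions and results. Appendices~\ref{app:prelim} and~\ref{app:main} contain the entire proof of the theorem, and Appendix~\ref{app:cor} proves the corollary.

\section{Model Definition and Preliminaries}\label{sec:setup}

\subsection{Deep Gaussian Processes}
Let $\X\subset\R^d$ be compact. The data $\D_n=\{(X_i,Y_i)\}_{i=1}^n$ are i.i.d., with
\[
 X_i\sim\mu_X\text{ on }\X,\qquad Y_i=f^*(X_i)+\varepsilon_i,\qquad
 \varepsilon_i\sim N(0,\sigma^2)\text{ independent of }X_i .
\]
We write $\E$ for expectation over the data, and $p_f^n$ for their density when the regression function is $f$.

The depth $J$ is fixed, and $\C(\theta)=f_J\circ\cdots\circ f_1$. The prior is a product $\Pi=\Pi_1\otimes\cdots\otimes\Pi_J$. For $j<J$, the coordinates $Z_{j,1},\ldots,Z_{j,d}$ of $f_j:\R^d\to\R^d$ are independent centered Gaussian processes with continuous paths and reproducing kernel Hilbert space (RKHS) $\mathcal H_j$. The output layer $f_J:\R^d\to\R$ may be any jointly measurable process. This covers both Gaussian and truncated output layers.

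\subsection{Function Spaces and Norms}
Layers are compared on a compact set $\tilde\X$ containing $\X$ in its interior, which carries a probability measure $\tilde\mu$ of full support. With $|\cdot|_p$ the usual vector norms, put
\[
 \|g\|_p=\Big(\int_{\tilde\X}|g(x)|_p^p\,d\tilde\mu(x)\Big)^{1/p}\quad(1\le p<\infty),
 \qquad \|g\|_\infty=\sup_{x\in\tilde\X}|g(x)|_\infty .
\]
Then $\|g\|_p\le d\|g\|_\infty$. Regression error is measured in the $L^2$ norm of $\mu_X$, written $\|\cdot\|_{\ell^2(\mu_X)}$. Constants, including those implicit in $\lesssim$, depend on neither $n$ nor $\theta$.

\section{Symmetry-breaking by Augmentations}\label{sec:aug}
Fix $\rho\in(0,1)$, $p\in[1,\infty]$ and weights $\eta_{j,n}\ge0$. The likelihood ratio and the penalty are
\[
 L_\theta=\frac{p^n_{\C(\theta)}}{p^n_{f^*}}(\D_n),\qquad
 A_n(\theta)=\sum_{j<J}\eta_{j,n}\|f_j-\id\|_p .
\]
\begin{definition}[Augmented fractional posterior; \citealp{zhu2026}]
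The probability measure $\tilde\Pi_\rho(\cdot\mid\D_n)$ is given by
\[
 \tilde\Pi_\rho(d\theta\mid\D_n)\propto L_\theta^\rho\,e^{-A_n(\theta)}\,\Pi(d\theta).
\]
\end{definition}
It is well defined because, for each data set, $L_\theta$ is positive and bounded in $\theta$. The loss is the R\'enyi divergence
\[
 D_\rho(\theta):=D_\rho(p^n_{\C(\theta)},p^n_{f^*})=\frac1{\rho-1}\ln\E L_\theta^\rho\ \ge0 .
\]
Loss and penalty enter the mean of the unnormalized posterior weight only through one quantity:
\begin{equation}\label{eq:W}
 \E\big[L_\theta^\rho e^{-A_n(\theta)}\big]=e^{-W_n(\theta)},
 \qquad W_n:=(1-\rho)D_\rho+A_n .
\end{equation}
This is why they can be controlled together.

\section{Function-level Contraction and Layerwise Parsimony}\label{sec:theory}

\subsection{General Theory}
Let $0<\tilde\epsilon_n\le\epsilon_n<1$, with $\epsilon_n\to0$ and $r_n:=n\epsilon_n^2\to\infty$. The following conditions are taken from Assumptions~5.1--5.4 of \citet{zhu2026}.

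\begin{assumption}[Layerwise regularity]\label{as:layer}
There are $\alpha,c>0$ such that, for all $j<J$ and $k\le d$, we have $-\ln\Pi(\|Z_{j,k}\|_\infty<u)\lesssim u^{-d/\alpha}$ for small $u>0$, and the $k$th coordinate function agrees on $\tilde\X$ with an element of $\mathcal H_j$ of norm at most $c$.
\end{assumption}

\begin{assumption}[Proxy regularity]\label{as:proxy}
We have $|f^*|\le1$ on $\X$ and $\tilde\epsilon_n^{-d/\alpha}\lesssim r_n$. There are functions $f_n^*$ with $\sup_n\|f_n^*\|_\infty<\infty$ and $\|f_n^*-f^*\|_{\ell^2(\mu_X)}\le\epsilon_n$, such that $|f_n^*(x)-f_n^*(y)|\le\epsilon_n$ whenever $x,y\in\tilde\X$ and $|x-y|_\infty<\tilde\epsilon_n$.
\end{assumption}

\begin{assumption}[Prior mass]\label{as:mass}
For some $1\le J_0\le J$, we have $-\ln\Pi(G_n)\lesssim r_n$, where
\[
 G_n=\big\{\|f_J\circ\cdots\circ f_{J_0}-f_n^*\|_\infty\le\epsilon_n,\quad
 \eta_{j,n}\|f_j-\id\|_p\le r_n\text{ for }J_0\le j<J\big\}.
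\]
\end{assumption}

\begin{assumption}[Bounded output, optional]\label{as:bounded}
For some constant $c'$, $\sup_{\R^d}|f_J|\le c'$ holds $\Pi$-almost surely.
\end{assumption}

The layers $j<J_0$ are called redundant.

\begin{theorem}[Contraction and parsimony]\label{thm:main}
Suppose Assumptions~\ref{as:layer}--\ref{as:mass} hold and $\eta_{j,n}\lesssim r_n/\tilde\epsilon_n$ for $j<J_0$. There is a constant $C$ such that, for all large $n$ and every $t>0$,
\begin{equation}\label{eq:tail}
 \E\,\tilde\Pi_\rho\big((1-\rho)D_\rho+A_n>t\mid\D_n\big)\le2e^{Cr_n-t/2}.
\end{equation}
Consequently, for a sufficiently large fixed $M$, the posterior mass of each set below has expectation at most $2e^{-n\epsilon_n^2}$, and so tends to zero in probability:
\begin{enumerate}[label=(\roman*)]
\item $\{D_\rho(p^n_{\C(\theta)},p^n_{f^*})>Mn\epsilon_n^2\}$;
\item $\{\|\C(\theta)-f^*\|_{\ell^2(\mu_X)}>M\epsilon_n\}$, if Assumption~\ref{as:bounded} also holds;
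\item $\{\eta_{j,n}\|f_j-\id\|_p>Mn\epsilon_n^2\text{ for some }j<J\}$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) give Theorem~5.1 of \citet{zhu2026}. Part (iii), restricted to $j<J_0$, gives their Theorem~5.2 with the same radius $Mn\epsilon_n^2/\eta_{j,n}$. We do not use their conditions on the densities of $\mu_X$ and $\tilde\mu$, the ordering of the weights, or the lower bound $\eta_{j,n}\gtrsim r_n$. The radius shrinks when $\eta_{j,n}/r_n\to\infty$.

\subsection{An Application of the General Theory}
The proof uses the law of a redundant layer only through the mass of one ball around the identity. Any excess penalty can therefore be moved into the prior, provided that this ball keeps its mass.

\begin{corollary}[Arbitrarily strong penalties]\label{cor:strong}
Suppose Assumptions~\ref{as:layer}--\ref{as:mass} hold, and let the weights $\eta_{j,n}>0$, $j<J_0$, be arbitrary. Then conclusions (i) and (ii) of Theorem~\ref{thm:main} remain true. Moreover, for $j<J_0$, a sufficiently large $M$ and all large $n$,
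\[
 \E\,\tilde\Pi_\rho\big(\|f_j-\id\|_p>M\max\{r_n/\eta_{j,n},\tilde\epsilon_n\}\mid\D_n\big)\le2e^{-r_n}.
\]
\end{corollary}

\section{Conclusion}
\paragraph{One bound behind two guarantees.}
Estimation error and distance from the identity are two nonnegative parts of $W_n$. A single set of tuples with enough prior mass, good fit and small penalty controls the posterior tail of $W_n$, and hence both parts.

\paragraph{The penalty window.}
For redundant layers, contraction needs no upper limit on the weights. The weights of the active layers are still restricted by Assumption~\ref{as:mass}, which has to be checked in each example. As in the original work, $J_0$ is not estimated.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Small Ball Probability}
For $j<J$, restriction to $\tilde\X$ makes $\Pi_j$ a centered Gaussian measure on $C(\tilde\X;\R^d)$. By Assumption~\ref{as:layer}, $\id$ lies in its RKHS, with squared norm $m\le dc^2$. The Cameron--Martin formula \citep[Lemma~3.2]{vdv2008} states that the law of $f_j-\id$ has density $e^{-U-m/2}$ relative to $\Pi_j$, where $(f_j,U)$ is jointly centered Gaussian. As $(f_j,U)$ and $(-f_j,-U)$ have the same law, every Borel set $S=-S$ obeys the standard bound
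\begin{equation}\label{eq:shift}
 \Pi_j(\id+S)=e^{-m/2}\int_S\cosh U\,d\Pi_j\ge e^{-dc^2/2}\,\Pi_j(S).
\end{equation}

\subsection{Moments of the Likelihood Ratio}
Put $\delta=\C(\theta)-f^*$, so that $\ln L_\theta=\sigma^{-2}\sum_i\{\delta(X_i)\varepsilon_i-\delta(X_i)^2/2\}$. For $s\in\R$ let $a=s(s-1)/(2\sigma^2)$, and for $K>0$ let $\kappa(s,K)=(e^{aK^2}-1)/K^2$. By convexity, $e^{au}\le1+\kappa(s,K)u$ on $[0,K^2]$. Integrating out the noise therefore gives, whenever $|\delta|\le K$ on $\X$,
\begin{equation}\label{eq:moment}
 \E L_\theta^s=\Big(\int e^{a\delta^2}d\mu_X\Big)^n
 \le\exp\big\{\kappa(s,K)\,n\|\delta\|^2_{\ell^2(\mu_X)}\big\}.
\end{equation}
Note that $\kappa(s,K)<0$ for $0<s<1$.

\subsection{The Linear Posterior Bound}
\begin{lemma}\label{lem:linear}
Let $w>0$ be $\Pi$-integrable and $dQ=w\,d\Pi/\int w\,d\Pi$. Then \eqref{eq:linear} holds for all measurable $E$ and $B$.
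\end{lemma}
\begin{proof}
Let $q=Q(E)\in[0,1]$. Then $q\le qw+w^{-1}$, since the first term suffices where $w\ge1$ and the second where $w<1$. Integrate over $B$, and use $q\int_Bw\,d\Pi\le q\int w\,d\Pi=\int_Ew\,d\Pi$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Step 1: the good set.} Following \citet{zhu2026}, let
\[
 S=\{g:\|g\|_\infty\le\tilde\epsilon_n/J\},\qquad
 B=G_n\cap\{f_j\in\id+S\text{ for all }j<J_0\}.
\]
By independence, \eqref{eq:shift} and Assumptions~\ref{as:layer}--\ref{as:mass}, for large $n$,
\[
 -\ln\Pi(B)=-\ln\Pi(G_n)-\sum_{j<J_0}\ln\Pi_j(\id+S)
 \lesssim r_n+1+\tilde\epsilon_n^{-d/\alpha}\lesssim r_n .
\]
On $B$, the $j$th term of $A_n$ is at most $d\eta_{j,n}\tilde\epsilon_n\lesssim r_n$ if $j<J_0$, and at most $r_n$ otherwise. Thus $A_n\lesssim r_n$ on $B$.

Take $n$ so large that $\tilde\X$ contains the $\tilde\epsilon_n$-neighborhood of $\X$ in $|\cdot|_\infty$. Let $\theta\in B$ and $x\in\X$. There are fewer than $J$ redundant layers, and each moves a point of $\tilde\X$ by at most $\tilde\epsilon_n/J$. Applied in turn, they therefore carry $x$, without leaving $\tilde\X$, to a point $y$ with $|y-x|_\infty<\tilde\epsilon_n$. Hence
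\[
 |\C(\theta)(x)-f_n^*(x)|
 \le|(f_J\circ\cdots\circ f_{J_0})(y)-f_n^*(y)|+|f_n^*(y)-f_n^*(x)|\le2\epsilon_n .
\]
So $\|\delta\|_{\ell^2(\mu_X)}\le3\epsilon_n$, and $|\delta|\le3+\sup_n\|f_n^*\|_\infty$ on $\X$. Using \eqref{eq:moment} with $s=-\rho$, we conclude that for some constant $C$,
\begin{equation}\label{eq:good}
 \Pi(B)\ge e^{-Cr_n},\qquad
 \E\big[L_\theta^{-\rho}e^{A_n(\theta)}\big]\le e^{Cr_n}\quad\text{for all }\theta\in B .
\end{equation}

\emph{Step 2: the tail bound.} Apply Lemma~\ref{lem:linear} with
\[
 w(\theta)=e^{t/2}L_\theta^\rho e^{-A_n(\theta)},\qquad E=\{W_n>t\},
\]
so that $Q=\tilde\Pi_\rho(\cdot\mid\D_n)$. Neither $E$ nor $B$ depends on the data. We have $\E w\le e^{-t/2}$ on $E$ by \eqref{eq:W}, and $\E[w^{-1}]\le e^{Cr_n-t/2}$ on $B$ by \eqref{eq:good}. Tonelli's theorem gives
\[
 \E\,Q(E)\le\frac{e^{-t/2}}{\Pi(B)}+e^{Cr_n-t/2}\le2e^{Cr_n-t/2},
\]
which is \eqref{eq:tail}.

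\emph{Step 3: the three conclusions.} We have $W_n>(1-\rho)Mr_n$ on the set in (i), and $W_n>Mr_n$ on the set in (iii). Under Assumption~\ref{as:bounded}, $|\delta|\le c'+1$ on $\X$ for $\Pi$-almost every $\theta$. Then \eqref{eq:moment} with $s=\rho$ gives $W_n>|\kappa(\rho,c'+1)|M^2r_n$ almost everywhere on the set in (ii). In each case, choose $M$ so that the lower bound exceeds $t=2(C+1)r_n$, and apply \eqref{eq:tail}.
\end{proof}

\section{Proof of Corollary \ref{cor:strong}}\label{app:cor}
Let $\gamma$ be a centered Gaussian measure on a separable Banach space, and let $S,T$ be closed symmetric convex sets. Anderson's inequality states that $\gamma(h+T)\le\gamma(T)$ for every $h$ \citep[Section~2.8]{bogachev1998}. The Gaussian correlation inequality states that $\gamma(S\cap T)\ge\gamma(S)\gamma(T)$ (\citealp{royen2014}; \citealp[Theorem~1 and Remark~3]{latala2017}).

\begin{proof}
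For $j<J_0$, write $\eta_{j,n}=\eta'_{j,n}+\lambda_j$ with $\eta'_{j,n}=\min\{\eta_{j,n},r_n/\tilde\epsilon_n\}$, and let $\Pi_j'$ be the probability measure proportional to $e^{-\lambda_j\|f_j-\id\|_p}\,\Pi_j(df_j)$. Replacing each such pair $(\Pi_j,\eta_{j,n})$ by $(\Pi_j',\eta'_{j,n})$ changes neither the posterior nor the prior probability of $G_n$, and the layers remain independent.

Let $S$ be the ball of Step~1, and let $T_v=\{g:\lambda_j\|g\|_p\le v\}$ for $v>0$. Applying \eqref{eq:shift}, the correlation inequality and Anderson's inequality in that order,
\[
 \Pi_j\big(\id+(S\cap T_v)\big)\ge e^{-dc^2/2}\,\Pi_j(S)\,\Pi_j(T_v)
 \ge e^{-dc^2/2}\,\Pi_j(S)\,\Pi_j(\id+T_v).
\]
Integrate against $e^{-v}dv$. Since $\int_0^\infty\mathbf 1\{g\in T_v\}e^{-v}dv=e^{-\lambda_j\|g\|_p}$, the result is
\[
 \Pi_j'(\id+S)\ge e^{-dc^2/2}\,\Pi_j(S),
\]
whatever the value of $\lambda_j$. This lower bound and independence are all that Appendix~\ref{app:main} uses about the laws of the redundant layers. That proof therefore applies to the new prior and weights. It gives (i) and (ii), and it gives (iii) with radius $Mr_n/\eta'_{j,n}=M\max\{r_n/\eta_{j,n},\tilde\epsilon_n\}$.
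\end{proof}

\end{document}
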